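# A Short Proof of the Off-policy Evaluation Bound under Unknown Factored Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a new policy be evaluated from old data when the dynamics are factored but the factorization is unknown? Hallak, Schnitzler, Mann and Mannor (2015) proposed the greedy G-SCOPE algorithm for this task and stated a finite sample bound for it. We give a short proof of the bound, with the same number of trajectories and slightly better constants. One convexity inequality controls both the accuracy of the estimates and the coverage of the data.

The original statement leaves open how dependent observations count toward the algorithm's sample threshold. We prove it when each trajectory counts as one observation, as the original sample size lemmas require. This still allows every transition to be used. If instead each transition counts as a full observation against the same threshold, we show that the statement is false.

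## 1. Introduction

A company that logs its interactions with customers would like to know the value of a new policy before deploying it. One approach is to fit a model to the logs and run the policy in the model. When the state has many variables, this requires a compact model, for example one in which each variable depends on only a few others. These dependencies usually have to be learned from the same logs.

G-SCOPE (Hallak et al., 2015) learns them greedily, and Theorem 1 of that paper bounds the resulting evaluation error. Its proof uses five lemmas, three propositions and a corollary. The tools include induced MDPs, a perturbation bound for matrix powers, Doob martingales, and a waiting time argument for collecting samples.

We avoid all of these tools. By Jensen's inequality, an average along a trajectory has no larger exponential moment than a single transition drawn from it. Applied to one function, this shows that frequently observed events have accurate estimates. Applied to another, it shows that likely events are frequently observed. What remains is a deterministic analysis of the greedy rule and a coupling of the model with the environment.

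This paper contributes:

- a proof of the bound in three short lemmas, whose only cited ingredient is Hoeffding's lemma, and
- a counterexample, not needed for the proof, showing that the way observations are counted matters.

Sections 2 and 3 give the setting and the algorithm. Section 4 states the theorem, and Section 5 discusses its scope. Appendix B contains the whole proof, and Appendix C contains the counterexample.

## 2. Background

We consider a Markov Decision Process (MDP) with $A$ actions and decision times $t=1,\dots,T$. The initial distribution $\rho$ and the mean reward $R(x,a)\in[0,1]$ are known. The value of a policy is its expected total reward.

### 2.1. Off-Policy Evaluation

The data are $H$ independent trajectories of a behavior policy $\pi_b$, each consisting of $T$ transitions $(X,a,Y)$. The goal is to estimate the value $\nu$ of a target policy $\pi$. Let $\mu$ be the law of the transition at a uniformly random time under $\pi_b$, and let $\mu^\pi$ be the corresponding law under $\pi$.

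### 2.2. Factored MDPs

**Definition 1.** In a *factored MDP*, a state consists of $D$ variables, each taking $\Gamma\ge2$ values. Given $(X,a)$, the next variables $Y(1),\dots,Y(D)$ are independent, and the law of $Y(i)$ depends only on $(X(\Phi_i),a)$. The elements of $\Phi_i\subseteq[D]$ are the *parents* of $i$, and $m=\max_i|\Phi_i|$.

For a state-action pair $z=(x,a')$ and a set $\Psi\subseteq[D]$, we call the event
$$z_\Psi=\{X(\Psi)=x(\Psi),\ a=a'\}$$
a *cell* with *scope* $\Psi$. Shrinking the scope enlarges the cell.

For a cell $c$ with $\mu(c)>0$, let $P_i(c)$ be the conditional law of $Y(i)$ given $c$ under $\mu$. In particular, $P_i(z_{\Phi_i})$ is the true transition law of variable $i$ at $z$. The *influence* of a variable $j\notin\Psi$ is
$$\alpha_i(j\mid\Psi;z)=\|P_i(z_{\Psi\cup\{j\}})-P_i(z_\Psi)\|_1 .$$
Statements about influences range only over cells of positive probability. Almost surely, no other cell appears in the data.

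### 2.3. Previous Work

The algorithm, the assumptions and the form of the bound are due to Hallak et al. (2015), and we know of no other proof of their theorem. Our Lemma 3 condenses their analysis of the greedy rule (their Lemma 5, in the arXiv numbering) and removes the probability estimates from it. In related settings, Rosenberg and Mansour (2021) treat unknown structure online, and Uehara and Sun (2022) use per-factor density ratios offline.

Our other ingredients are classical. The simulation lemma is due to Kearns and Singh (2002), and its factored form to Kearns and Koller (1999). We use the standard coupling proof, which is close to the overlap argument of Lobel and Parr (2024). Handling dependent averages by Jensen's inequality goes back to Hoeffding (1963, Section 5); see also Janson (2004). Bounding an $L_1$ deviation by a union over subsets of the alphabet follows Weissman et al. (2003).

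## 3. Algorithm

**Counts.** Let $\xi_{ht}$ be transition $t$ of trajectory $h$. For a function $g$ of a transition, put
$$n(g)=\sum_{h=1}^H\sum_{t=1}^T w_{ht}\,g(\xi_{ht}),$$
and write $n(c)=n(\mathbf 1_c)$ for an event $c$. We allow either of two choices of weights.

- *Sampled:* each trajectory gives weight 1 to one independently and uniformly chosen time, and weight 0 to the others.
- *Pooled:* $w_{ht}=1/T$, so that all transitions are used.

A cell $c$ is *frequent* if
$$n(c)>N:=\frac{2\Gamma^2}{\epsilon^2}\ln\frac{2\Gamma}{\delta_1}.$$
The estimate $\hat P_i(c)$ gives the value $y$ probability $n(c\cap\{Y(i)=y\})/n(c)$. Define $\hat\alpha_i$ like $\alpha_i$, with $\hat P_i$ in place of $P_i$.

> **Algorithm 1 (G-SCOPE).** For each $i\in[D]$, start from $\Psi=\emptyset$ and repeat:
>
> 1. Give each $j\notin\Psi$ the score $\max\hat\alpha_i(j\mid\Psi;z)$, where the maximum is over all $z$ with $z_{\Psi\cup\{j\}}$ frequent. The score is 0 if there is no such $z$.
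> 2. If some score exceeds $C_2+2\epsilon$, add a variable of highest score to $\Psi$. Otherwise stop and set $\hat\Phi_i=\Psi$.

**The model.** If all the cells $z_{\hat\Phi_i}$ are frequent, the model has reward $R(z)$ and transition law $\prod_i\hat P_i(z_{\hat\Phi_i})$ at $z$. At other pairs it may use any transition law, with reward $R(z)$ or 0. The evaluation $\tilde\nu$ is the value of $\pi$ in this model, started from $\rho$.

**Relation to the original counts.** Lemma 3 of Hallak et al. assumes that the $N$ observations come from independent trajectories, and their Lemma 4 draws one uniformly random time from each trajectory. This is the sampled choice. The pooled choice is their algorithm run on all $HT$ transitions, with raw counts compared to $TN$. It needs no change to their procedure, since their threshold formula returns $TN$ for the confidence input $2\Gamma(\delta_1/2\Gamma)^T$.

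## 4. Analysis

Let $\beta_i(\Psi)$ be the largest value of $\alpha_i(j\mid\Psi;z)$ over non-parents $j\notin\Phi_i$ and pairs $z$. It is 0 if there are no non-parents. We assume that there are constants $C_1,C_2,C_3\ge0$ and sets of *strong* parents $\Phi_i^s\subseteq\Phi_i$ such that the following hold for every $i$ and every $\Psi\subseteq\Phi_i$.

**Assumption 1 (Strong parent superiority).** If $\Phi_i^s\not\subseteq\Psi$, then some $k\in\Phi_i^s\setminus\Psi$ satisfies $\alpha_i(k\mid\Psi;z)\ge\beta_i(\Psi)+C_1$ for all $z$.

**Assumption 2 (Non-parent conditional weakness).** If $\Phi_i^s\subseteq\Psi$, then $\beta_i(\Psi)\le C_2$.

**Assumption 3 (Conditional diminishing returns).** If $\Phi_i^s\subseteq\Psi$, and distinct $j,k\in\Phi_i\setminus\Psi$ satisfy $\alpha_i(j\mid\Psi;z)\ge\alpha_i(k\mid\Psi;z)$, then
$$\alpha_i(k\mid\Psi\cup\{j\};z)\le\alpha_i(j\mid\Psi;z)+C_3 .$$

These are the assumptions of Hallak et al., up to two details. First, the convention $\beta_i=0$ when $\Phi_i=[D]$ is implicit in their proof, which uses that a missing strong parent has influence at least $C_1$. Second, their printed Assumption 3 has $-C_3$ where ours has $+C_3$, so theirs implies ours.

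**Theorem 1.** *Under Assumptions 1–3, let $\epsilon>0$ satisfy $C_1>4\epsilon+C_2$, let $0<\delta_1<1$, and let*
$$H\ \ge\ H(\epsilon,\delta_1):=\frac2{\delta_1}\Big(N+\ln\frac1{\delta_1}\Big).$$
*For either choice of weights, with probability at least $1-2AD(D+1-m)\Gamma^{m+1}\delta_1$,*
$$|\nu-\tilde\nu|\le T^2\big(\delta^*+\tfrac12D\epsilon^*\big),$$
*where*
$$\epsilon^*=(4m+1)\epsilon+mC_2+m^2C_3,\qquad \delta^*=A\Gamma^m\delta_1\sum_{i=1}^D\psi_i,\qquad \psi_i=\max_z\frac{\mu^\pi(z_{\Phi_i})}{\mu(z_{\Phi_i})}.$$

Here $0/0=0$, and the bound is trivial if some $\psi_i$ is infinite or if $\epsilon>2$. For $\epsilon\le2$,
$$H(\epsilon,\delta_1)=O\Big(\frac{\Gamma^2}{\delta_1\epsilon^2}\ln\frac\Gamma{\delta_1}\Big),$$
and $H(\epsilon,\delta_1)$ is exactly the number of trajectories used in the original proof. The original statement has $D\epsilon^*$ in place of $\frac12D\epsilon^*$, and an extra factor $m+2$ in the failure probability.

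The proof has three parts. Lemma 1 reduces the theorem to accuracy of the model on a set of pairs that the target policy rarely leaves. Lemma 2 shows that frequent cells are accurate and likely cells are frequent. Lemma 3 shows, deterministically, that the greedy model is then accurate wherever the cell of the true parents is frequent.

## 5. Discussion

The proof needs no mixing assumption and never conditions on the number of visits to a cell. It also does not track failure probabilities through the run of the algorithm. The threshold $N$ is large enough to pay for all subsets of the parents at once, so the adaptive choice of $\Psi$ causes no difficulty.

One could also read the original theorem as comparing raw counts over all $HT$ transitions with $N$, rather than $TN$. The original argument would then rest on its Lemma 2, which claims concentration for arbitrarily dependent variables and fails for repeated copies of one coin toss. Appendix C shows that the theorem itself is false under this reading, for every choice of $H$. It also notes that our proof still covers this reading when $T\le\Gamma$.

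## A. List of Notations

| Notation | Meaning |
|---|---|
| $H,\ T$ | Number and length of trajectories |
| $A,\ D,\ \Gamma$ | Numbers of actions, variables, and values per variable |
| $\Phi_i,\ \Phi_i^s,\ \hat\Phi_i$ | True, strong, and selected parents |
| $\mu,\ \mu^\pi$ | Time-averaged laws of a transition under $\pi_b$ and $\pi$ |
| $z_\Psi$ | The cell with scope $\Psi$ that contains the pair $z$ |
| $n,\ N$ | Weighted count, and the threshold for being frequent |
| $\alpha_i,\ \beta_i$ | Influence, and largest influence of a non-parent |

## B. Proof of Main Theorem & Supporting Lemmas

### B.1. The Simulation Lemma

**Lemma 1.** *Let $G$ be a set of state-action pairs. Suppose that at each $z\in G$ the model has the true reward and a product transition law, each factor of which is within $\eta$ of the true factor in $L_1$. Then*
$$|\nu-\tilde\nu|\le T^2\big(\mu^\pi(G^c)+\tfrac12D\eta\big).$$

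*Proof.* Run $\pi$ in the environment and in the model from the same initial state, using the same actions while the states agree. From a common pair in $G$, couple each next variable separately so that its two copies differ with probability at most $\eta/2$.

Consider the first time at which the environment's pair lies outside $G$ or the next states differ. This time equals $t$ with probability at most $\Pr_\pi((X_t,a_t)\notin G)+D\eta/2$. Summing over $t$, such a time exists with probability at most $T(\mu^\pi(G^c)+D\eta/2)$. If it does not exist, the two sums of mean rewards are equal. Otherwise they differ by at most $T$. ∎

### B.2. Bounding the $L_1$-error and the Number of Trajectories

We use Hoeffding's lemma (Hoeffding, 1963): if $U\in[0,1]$ has mean $p$, then $\mathbb E e^{\lambda(U-p)}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Lemma 2.** *If $H\ge H(\epsilon,\delta_1)$, then with probability at least $1-2AD(D+1-m)\Gamma^{m+1}\delta_1$ the following hold for every $i$.*

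*(a) Every frequent cell $c$ whose scope has at most one element outside $\Phi_i$ satisfies $\|\hat P_i(c)-P_i(c)\|_1\le\epsilon$.*

*(b) Every cell $c$ with scope $\Phi_i$ and $\mu(c)\ge\delta_1$ is frequent.*

*Proof.* We may assume $\delta_1\le2^{-m}$, since otherwise the stated probability is negative. The weights of a trajectory sum to 1, have mean $1/T$, and are independent of the trajectory. Independence across trajectories and Jensen's inequality give, for every $g$,
$$\mathbb E\,e^{n(g)}\le\prod_{h=1}^H\mathbb E\sum_{t=1}^Tw_{ht}\,e^{g(\xi_{ht})}=\big(\mathbb E_\mu e^{g}\big)^H.\tag{1}$$

For (a), fix $i$, a cell $c$ with $\mu(c)>0$, and a set $B$ of values. Let $p$ and $\hat p$ be the probabilities of $B$ under $P_i(c)$ and $\hat P_i(c)$. Take
$$g=\mathbf 1_c\cdot\big(2\epsilon(\mathbf 1\{Y(i)\in B\}-p)-\epsilon^2/2\big).$$
Hoeffding's lemma, applied conditionally on $c$, gives $\mathbb E_\mu e^g\le1$. If $c$ is frequent and $\hat p-p>\epsilon/2$, then
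$$n(g)=n(c)\big(2\epsilon(\hat p-p)-\epsilon^2/2\big)>N\epsilon^2/2 .$$
By (1) and Markov's inequality, this has probability at most $e^{-N\epsilon^2/2}$. The $L_1$ distance equals $2\max_B(\hat p-p)$, so $c$ violates (a) with probability at most
$$2^\Gamma e^{-N\epsilon^2/2}=2^\Gamma\Big(\frac{\delta_1}{2\Gamma}\Big)^{\Gamma^2}\le\delta_1^2\le2^{-m}\delta_1 .\tag{2}$$

For (b), take $g=-\mathbf 1_c$. Then $\mathbb E_\mu e^g\le1-\mu(c)/2\le e^{-\delta_1/2}$. By (1) and Markov's inequality,
$$\Pr(n(c)\le N)\le e^{N-H\delta_1/2}\le\delta_1 .$$

For each $i$, part (a) involves $2^{|\Phi_i|}(D+1-|\Phi_i|)\le2^m(D+1-m)$ scopes, each with at most $A\Gamma^{m+1}$ cells. Part (b) involves at most $A\Gamma^m$ cells. A union bound finishes the proof. ∎

### B.3. Error due to Greedy Parent Selection

**Lemma 3.** *Suppose that Assumptions 1–3 and property (a) hold, and that $C_1>4\epsilon+C_2$. If $z_{\Phi_i}$ is frequent, then so is $z_{\hat\Phi_i}$, and*
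$$\|\hat P_i(z_{\hat\Phi_i})-P_i(z_{\Phi_i})\|_1\le\epsilon^* .$$

*Proof.* Drop the index $i$. Every cell $z_\Psi$ with $\Psi\subseteq\Phi$ contains $z_\Phi$ and is therefore frequent.

While the algorithm's current set $\Psi$ lies in $\Phi$, property (a) puts every empirical influence that it examines within $2\epsilon$ of the true one. Hence each non-parent scores at most $\beta(\Psi)+2\epsilon$, and each remaining parent $k$ scores at least $\alpha(k\mid\Psi;z)-2\epsilon$.

If a strong parent is missing, Assumption 1 gives a parent with score at least
$$\beta(\Psi)+C_1-2\epsilon>\beta(\Psi)+C_2+2\epsilon .$$
This exceeds both the threshold and the score of every non-parent, so a parent is added. If no strong parent is missing, Assumption 2 keeps every non-parent at or below the threshold.

The algorithm therefore stops with $\Phi^s\subseteq\hat\Phi\subseteq\Phi$. At that point no score exceeds $C_2+2\epsilon$, so every remaining parent has influence at most $C_2+4\epsilon$ at $z$.

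Now enlarge $\hat\Phi$ to $\Phi$, each time adding a remaining parent of largest true influence at $z$. By Assumption 3, this largest influence grows by at most $C_3$ per step. There are at most $m$ steps, so each changes $P(z_\Psi)$ by at most $C_2+4\epsilon+mC_3$ in $L_1$. Adding the estimation error at $z_{\hat\Phi}$ gives
$$\|\hat P(z_{\hat\Phi})-P(z_\Phi)\|_1\le\epsilon+m(C_2+4\epsilon+mC_3)=\epsilon^*.\qquad∎$$

### B.4. Proof of Theorem 1

Let $G$ be the set of pairs $z$ with $\mu(z_{\Phi_i})\ge\delta_1$ for all $i$. For each $i$, at most $A\Gamma^m$ cells with scope $\Phi_i$ have $\mu$-mass below $\delta_1$, and each of them has $\mu^\pi$-mass at most $\psi_i\delta_1$. Thus $\mu^\pi(G^c)\le\delta^*$.

On the event of Lemma 2, the cell $z_{\Phi_i}$ is frequent for every $z\in G$ and every $i$. By Lemma 3, the hypothesis of Lemma 1 holds with $\eta=\epsilon^*$, and the theorem follows. ∎

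## C. Why the Counts Must Be Normalized

Call G-SCOPE *unnormalized* if it uses all transitions and declares a cell frequent when its raw count exceeds $N$. This is the pooled algorithm with threshold $N/T$. The only effect on Appendix B is that the exponent $\Gamma^2$ in (2) becomes $\Gamma^2/T$. For $T\le\Gamma$, the bound $\delta_1^2$ in (2) still holds, and so does Theorem 1. For long horizons the theorem fails, even with the original constants.

**Proposition 1.** *Let $T\to\infty$ through even integers, let $\epsilon=T^{-3}$ and $\delta_1=T^{-14}$, and let $H=H(T)\ge1$ be arbitrary. For large $T$ there are instances with $\Gamma=A=2$, $D\le9$ and $m\le2$ such that:*

- *Assumptions 1–3 hold with $C_1=6\epsilon$, $C_2=\epsilon$ and $C_3=0$;*
- *$T^2(\delta^*+D\epsilon^*)=O(1/T)$;*
- *unnormalized G-SCOPE has $|\nu-\tilde\nu|\ge1/5$ with probability at least $1/2-o(1)$.*

In these instances every variable has a non-parent, and all cells in the assumptions have positive probability. Since also $C_3=0$, the conventions of Sections 2.2 and 4 play no role.

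*Proof.* Variables take the values $\pm1$, so the $L_1$ distance between two laws is the absolute difference of their means. In every state, the behavior policy plays action 1 with probability $1/(HT^2)$ and action 0 otherwise. With probability at least $1-1/T$, the data contain only action 0.

**Case 1: $H<T^9$.** Take one variable with no parents, initially uniform, and reward $\mathbf 1\{x=1\}$. Action 0 redraws the variable uniformly, and action 1 sets it to a fixed sign $\sigma$. The target always plays action 1.

All influences vanish and $\psi_1=HT^2<T^{11}$, which gives the first two claims. The two choices of $\sigma$ give values that differ by $T-1$, but they generate the same data unless action 1 occurs. For one of them, the error is therefore at least $(T-1)/2$ with probability at least $(1-1/T)/2$.

**Case 2: $H\ge T^9$.** Both actions now have the same effect, and the target always plays action 0, so $\psi_i\le2$. This gives the second claim. Put $p=36\epsilon$ and $q=5N/(4HT)=o(\epsilon)$.

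*The instance.* Let $s$ be a uniform sign. If $s=1$, let $x_1,x_2$ be independent uniform signs. If $s=-1$, let $x_1=x_2$ be a sign with mean $p$. Let $(s',x_1',x_2')$ be an independent copy of $(s,x_1,x_2)$. Independently of both, draw $(b,u)$ with $u$ uniform, $\Pr(b=1)=q$ and $\Pr(u=1\mid b=1)=7/8$. The initial state is
$$(b,\,u,\,x_1,x_2,x_3,\,x_1',x_2',x_3',\,y),\qquad x_3=us,\quad x_3'=us',\quad y=x_1'x_2' .$$
A transition keeps $b$ and $u$, swaps each $x_k$ with $x_k'$, and sets $y$ to the old value of $x_1x_2$. The initial law is stationary. The reward is $\mathbf 1\{y=x_1'x_2'\}$, so $\nu=T$.

*The assumptions.* Declare all parents strong, except the single parent of $b$. Assumption 3 is then vacuous. There are three kinds of variable to check.

- The parents of $y$ are $x_1,x_2$. Each single non-parent is independent of this pair and has influence 0. Since $\mathbb Ex_k=p/2$ and $\operatorname{Cov}(x_1x_2,x_k)=p/4$ for $k=1,2$, either parent alone has influence $(p/4)/(1\pm p/2)\ge6\epsilon$. Given one parent, the other has influence at least $1/2-o(1)$.
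- Each variable other than $y$ and $b$ copies one parent, whose influence is $1-o(1)$. The only dependent pairs of state variables are $(b,u)$, $(x_1,x_2)$, $(x_1',x_2')$, $(x_1',y)$ and $(x_2',y)$. They give non-parent influences of at most $3/4$ for large $T$.
- For $b$, the only non-parent with nonzero influence is $u$, and that influence is $3q/2\le\epsilon$.

*The data.* Everything below holds with probability tending to 1 and concerns cells with action 0.

Call a cell *common* if it has positive probability and does not require $b=1$. Common cells have probability bounded away from 0. They are frequent, and by Chebyshev's inequality their estimates have error $o(\epsilon)$, because $H^{-1/2}=o(\epsilon)$.

The number $K$ of trajectories with $b=1$ is $(5/4+o(1))N/T$. By the law of large numbers, the cells $\{b=1\}$ and $\{b=1,u=1\}$ have raw counts $(5/4+o(1))N$ and $(35/32+o(1))N$. Every other cell requiring $b=1$ has conditional probability at most $3/4$ given $b=1$, and hence raw count at most $(15/16+o(1))N$. So exactly two cells requiring $b=1$ are frequent.

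The estimated means in these two cells are averages, over trajectories, of $(x_1x_2+x_1'x_2')/2$. This variable is independent of $(b,u)$ and has a fixed law with mean $1/2$ and variance $3/8$. Moreover, $K^{-1/2}/\epsilon\asymp\sqrt{T/\ln T}\to\infty$. By the central limit theorem, each of the following gaps, divided by $\epsilon$, tends to infinity in probability:

- the gap between the estimated mean in $\{b=1\}$ and $1/2$;
- the gap between the estimated means in $\{b=1,u=1\}$ and $\{b=1\}$.

*The run for $y$.* In the first two rounds, common cells contribute only $O(\epsilon)$ to any score. The algorithm therefore selects $b$ and then $u$. From then on, it examines only common cells.

In the third round, $x_3$ reveals $s$ and scores $1/2+o(1)$, while all other scores are $O(\epsilon)$. So $x_3$ is selected. Given $(b,u,x_3)$, the product $x_1x_2$ is either constant or a product of two independent uniform signs, and no single remaining variable has any influence. All scores are $o(\epsilon)$, and the algorithm stops with the set $\{b,u,x_3\}$.

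Initial states with $b=-1$ and $s=1$ have total probability $1/2-o(1)$. From such a state, the model draws the next $y$ with mean $o(1)$, independently of the other next variables. The model's expected reward at the second step is thus at most $3/4+o(1)$. Hence $\tilde\nu\le T-1/4+o(1)$, whereas $\nu=T$. ∎
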